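\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{times}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Bounding Gradients of Quantum Recurrent Networks with Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum recurrent neural network can be trained on long sequences only if its gradients remain measurable. Xing et al.\ recently stated that the gradient variance is exponentially small in the sequence length $T$ when the time steps have independent parameters, and at least inverse polynomial when they share them. Here we give short, self-contained proofs of both results, in every case where they are true. The first reduces to counting Pauli strings. The second takes two applications of the Cauchy--Schwarz inequality: if one of $\xi$ shared angles can change the output by $\delta$, at even one setting of the others, its gradient variance is at least $\delta^2/[2\pi^2(2T+1)^{\xi-1}]$. The polynomial bound therefore holds whenever $\delta$ is at least inverse polynomial. This condition is also necessary, and a two-qubit example shows that the unconditional statement is false. For sufficiently expressive blocks we prove that the condition always holds, and that the variance exceeds a positive constant for all $T$ and all input sequences.
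\end{abstract}

\maketitle

\section*{Introduction}

A variational quantum circuit has a barren plateau (BP) when its gradient at a random initial point is exponentially small \cite{mcclean,cerezo,larocca}. For quantum recurrent neural networks (QRNNs), which read a sequence one item at a time \cite{bausch,takaki,li}, the natural measure of size is the sequence length $T$.

Two lines of earlier work indicate what to expect. In random matrix product states, which have the same staircase geometry, the gradient variance falls exponentially with the distance between the gate and the observable \cite{liu}. Barthel and Miao found the exact rate by diagonalizing a two-copy channel obtained from the Weingarten formula \cite{barthel}. Correlated parameters behave differently. Volkoff and Coles exhibited product circuits in which tying the angles together removes a BP, and showed that mixed inputs can bring it back \cite{volkoff}.

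Xing et al.\ \cite{xing} formulated both effects for general QRNNs. Their Theorem~1, exponential decay for independent parameters, is derived from six Haar-integration lemmas and a tensor-network recursion on an unrolled circuit. Their central result, Theorem~2, asserts a variance in $\Omega(T^2/\poly(T))$ for shared parameters. The argument expands the output in trigonometric monomials, discards the cross terms, and estimates the remaining Gamma functions by Stirling's formula. We know of no other argument for this statement.

In this work, we replace each derivation by a few elementary steps, with no approximation. Both statements need a qualification. Theorem~1 holds for a parameter at a fixed time step, but not for one in the last step. Theorem~2 is false for some QRNNs. We prove it under a condition that is necessary as well as sufficient, so no valid case is lost, and we verify that condition for all sufficiently expressive blocks.

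The tools are classical. Circuit outputs are known to be finite Fourier series \cite{schuld}, and Parseval's identity was applied to BPs in Ref.~\cite{okumura}. Of our two Cauchy--Schwarz steps, one compares gradients with finite differences, as in Arrasmith et al.\ \cite{arrasmith}, and the other is the simplest case of Nikol'skii's inequality \cite{nikolskii}. Tracking second moments of Pauli coefficients is standard for random circuits \cite{harrow}. The proofs in Methods include all of these steps.

\section*{Results}

\subsection{Architecture of QRNNs}

We use the model and terminology of Ref.~\cite{xing}. A \emph{Storer} and a \emph{Loader} each hold $m$ qubits, and $d=2^m$. The Storer starts in $h_0=|0\rangle\langle0|^{\otimes m}$. At step $t$ the Loader is prepared in a pure state $\rho_t$ that encodes the data, a unitary block $W_t$ acts on Storer$\,\otimes\,$Loader, and the Loader is discarded:
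\begin{equation}\label{update}
h_t=\Tr_L\big[W_t(h_{t-1}\otimes\rho_t)W_t^\dagger\big].
\end{equation}
At the last step a Hermitian operator $O$ is measured on the Loader, with expectation
\begin{equation}\label{cost}
C=\Tr\big[(\I\otimes O)\,W_T(h_{T-1}\otimes\rho_T)W_T^\dagger\big].
\end{equation}

A block has the form
\begin{equation}\label{block}
W(\theta)=Q_\xi R_\xi\cdots Q_1R_1Q_0,\qquad R_j=e^{-i\theta_j\sigma_j/2},
\end{equation}
with fixed unitaries $Q_j$ and nonidentity Pauli strings $\sigma_j$. To differentiate in $\theta_\nu$, write $W=W_BW_A$, where $W_A$ contains the gates applied before $R_\nu$. Then
\begin{equation}\label{dW}
\partial_\nu W=W_B\,(-i\sigma_\nu/2)\,W_A .
\end{equation}
Distinct angles are independent and uniform on $[0,2\pi)$, and $\langle\cdot\rangle$ denotes the average. By periodicity $\langle\partial_\nu C\rangle=0$, so $\Var[\partial_\nu C]=\langle(\partial_\nu C)^2\rangle$. As in Ref.~\cite{xing}, $m$, $\xi$ and $O$ stay fixed as $T$ grows. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $O_0=O-\Tr[O]\,\I/d$.

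\subsection{Existence of BPs in QRNNs}

Let each block have its own angles, and differentiate in block $t$. The derivative of the state is a traceless operator. A unitary 2-design, meaning a random unitary whose second moments are those of the Haar measure, spreads such an operator evenly over the $d^4-1$ nonidentity Pauli strings. Discarding the Loader keeps $d^2-1$ of these and multiplies their squared norm by $d$. Each time step thus costs a factor $d/(d^2+1)$, the rate found in Ref.~\cite{barthel}. This count, carried out in Methods, gives the following theorem.

\textit{Theorem 1.} Let the blocks have independent parameters, and let $\theta_\nu$ belong to $W_t=W_BW_A$. If $W_A,W_B,W_{t+1},\dots,W_T$ are 2-designs, then
\begin{equation}\label{exact}
\begin{split}
\Var[\partial_\nu C]={}&\frac{d^5\,\|O_0\|_2^2}{2(d^4-1)^2}\left(\frac{d}{d^2+1}\right)^{T-t}\\
&\times\big\langle\|h_{t-1}\otimes\rho_t-\I/d^2\|_2^2\big\rangle\prod_{s>t}\Tr[\rho_s^2].
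\end{split}
\end{equation}
This also holds for mixed inputs. In particular,
\begin{equation}\label{decay}
\Var[\partial_\nu C]\le\|O_0\|_2^2\;2^{-m(T-t+3)},
\end{equation}
which is $\mathcal O(2^{-mT})$ for each fixed $t$.

The restriction on $t$ is needed. The average in Eq.~(\ref{exact}) is at least $1/d-1/d^2$ for pure $\rho_t$, so there is no decay at $t=T$. Equation~(9) of Ref.~\cite{xing} has $d^4$ where Eq.~(\ref{exact}) has $d^5$. That factor is dropped in its average over $W_{t+1}$ and does not affect the dependence on $T$.

\subsection{Mitigating BPs in QRNNs}

Now let $W_t=W(\theta)$ for every $t$. Two examples with $m=\xi=1$ show the range of behavior.

The first is from Ref.~\cite{xing}. Each block applies $R_y(\theta)$ to the Storer and then a CNOT onto a Loader in state $|0\rangle$, and $O=|0\rangle\langle0|$. The Storer stays diagonal and its $Z$ expectation is multiplied by $\cos\theta$ at each step, so $C=(1+\cos^T\theta)/2$. The variance grows like $\sqrt T$.

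In the second, constructed in Methods, the Storer leaks a fixed fraction of its coherence into the Loader at each step. For $T\ge2$,
\begin{equation}\label{counter}
\begin{split}
C&=\sqrt3\;2^{-T}\cos\big[(T-1)(\theta-\pi/2)\big],\\
\Var[\partial_\theta C]&=\tfrac32\,(T-1)^2\,4^{-T}.
\end{split}
\end{equation}
This disproves the unconditional form of Theorem~2 of Ref.~\cite{xing}. The example even passes the test proposed there, that some monomial of $C$ have a bounded cosine exponent. Indeed, $C$ is a multiple of a Chebyshev polynomial in $\sin\theta$, with leading term $(\sqrt3/4)\sin^{T-1}\theta$. The discarded cross terms cancel the contribution of this monomial almost exactly.

In Eq.~(\ref{counter}) no change of the angle has an appreciable effect on the output. We show that this is the only way the bound can fail. Write $\theta=(\theta_\nu,\phi)$, where $\phi$ lists the other $\xi-1$ angles, and let
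\begin{equation}\label{delta}
\delta_T=\max_{a,b,\phi}\,\big|C(b,\phi)-C(a,\phi)\big|
\end{equation}
be the largest change that $\theta_\nu$ can produce. This quantity involves neither derivatives nor averages, and two values of $C$ suffice to bound it from below.

\textit{Theorem 2.} For every QRNN with $\xi$ shared parameters, every $T$, every input sequence and every $\nu$,
\begin{equation}\label{main}
\frac{\delta_T^2}{2\pi^2(2T+1)^{\xi-1}}\le\Var[\partial_\nu C]\le\frac{T^2\delta_T^2}{4}.
\end{equation}
Hence $\Var[\partial_\nu C]\in\Omega(T^2/\poly(T))$ if and only if $\delta_T\in\Omega(1/\poly(T))$.

The condition on $\delta_T$ is automatic for expressive blocks. Call a parameterized circuit \emph{universal} if its angles can be set to give any unitary on the $2m$ qubits, up to a phase. Finitely many rotations and CNOT gates suffice for this \cite{barenco}. Let $\Delta$ be the difference between the largest and smallest eigenvalues of $O$.

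\textit{Theorem 3.} If the parameters are shared and $W_A$ and $W_B$ are universal, then for every $T$ and every input sequence we have $\delta_T=\Delta$ and
\begin{equation}\label{constant}
\Var[\partial_\nu C]\ge\frac{\Delta^2}{8\pi^2(2\pi\xi)^{\xi-1}}.
\end{equation}

The right-hand side does not depend on $T$. This is consistent with the saturation that Ref.~\cite{xing} observed numerically for deep blocks, although we have not checked universality or evaluated $\delta_T$ for those particular circuits.

\section*{Discussion}

The effect of parameter sharing comes down to a count of Fourier modes. With independent angles the output can contain $3^{\xi T}$ modes, enough to confine a large variation to an exponentially small region. With shared angles it contains at most $(2T+1)^\xi$, so a variation anywhere is visible on average. In the language of Ref.~\cite{larocca}, sharing excludes narrow gorges as $T$ grows, and only deterministic plateaus such as Eq.~(\ref{counter}) remain.

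These results concern the sequence length. The lower bounds deteriorate exponentially with $\xi$, and they do not exclude BPs as the registers grow. A large gradient also need not reflect long memory, since the proof of Theorem~3 uses only the last time step. We leave open whether universality in that theorem can be replaced by the 2-design hypothesis of Theorem~1.

\section*{Methods}

\emph{Pauli-counting approach (proof of Theorem 1).} Let $U$ be a 2-design on the $2m$ qubits, let $X$ be a fixed traceless Hermitian operator, and let $\Lambda$ be a linear map to matrices or scalars. We claim that
\begin{equation}\label{twirl}
\big\langle\|\Lambda(UXU^\dagger)\|_2^2\big\rangle=\kappa(\Lambda)\,\|X\|_2^2,
\end{equation}
where $\kappa(\Lambda)$ is the mean of $\|\Lambda(P)\|_2^2/d^2$ over the $d^4-1$ nonidentity Pauli strings $P$.

To see this, expand $UXU^\dagger=\sum_{P\ne\I}x_PP$. The moments $\langle x_Px_{P'}\rangle$ take their Haar values, so they are unchanged by $U\mapsto VU$ for any unitary $V$. If $P\ne P'$, a Pauli string $V$ that anticommutes with $PP'$ flips the sign of $x_Px_{P'}$, so $\langle x_Px_{P'}\rangle=0$. All the $P$ have the same spectrum and are therefore unitarily conjugate, so the $\langle x_P^2\rangle$ are equal. They sum to $\|X\|_2^2/d^2$, and Eq.~(\ref{twirl}) follows.

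We need three values of $\kappa$. The map $K=-\frac i2[\sigma_\nu,\cdot\,]$ preserves the norm of the $d^4/2$ strings that anticommute with $\sigma_\nu$ and annihilates the rest. The map $\Tr_L$ sends the $d^2-1$ strings $P_S\otimes\I$ to $dP_S$, of squared norm $d^3$, and annihilates the rest. The map $M=\Tr[(\I\otimes O)\,\cdot\,]$ satisfies $\sum_{P\neq\I}M(P)^2/d^2=\|\I\otimes O_0\|_2^2$ by orthogonality of the strings. Thus
\begin{equation}\label{kappas}
\begin{gathered}
\kappa(K)=\frac{d^4}{2(d^4-1)},\qquad\kappa(\Tr_L)=\frac{d}{d^2+1},\\
\kappa(M)=\frac{d\,\|O_0\|_2^2}{d^4-1}.
\end{gathered}
\end{equation}

Now put $X=h_{t-1}\otimes\rho_t-\I/d^2$. By Eqs.~(\ref{update}), (\ref{cost}) and (\ref{dW}), $\partial_\nu C=M(Y_T)$, where
\begin{equation}\label{chain}
\begin{split}
Y_t&=W_B\,K(W_AXW_A^\dagger)\,W_B^\dagger,\\
Y_s&=W_s\big(\Tr_L[Y_{s-1}]\otimes\rho_s\big)W_s^\dagger\qquad(s>t).
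\end{split}
\end{equation}
Each unitary here conjugates a traceless Hermitian operator that is independent of it, so Eq.~(\ref{twirl}) applies to each in turn. We collect $\kappa(K)$ once, $\kappa(\Tr_L)$ exactly $T-t$ times, and $\kappa(M)$ once. Tensoring with $\rho_s$ multiplies a squared norm by $\Tr[\rho_s^2]$. The product of these factors with $\langle\|X\|_2^2\rangle$ is Eq.~(\ref{exact}). Equation~(\ref{decay}) follows from $\|X\|_2\le1$ and $d^8\le2(d^4-1)^2$. \hfill$\square$

\emph{Finite-difference approach (proof of Theorem 2).} Conjugation by $R_j$ is a linear combination of fixed maps with coefficients $1,e^{i\theta_j},e^{-i\theta_j}$, and it occurs $T$ times. So $C$ is a trigonometric polynomial of degree at most $T$ in each angle.

For $0<b-a\le\pi$, let
\begin{equation}
F(\phi)=C(b,\phi)-C(a,\phi)=\int_a^b\partial_\nu C\,d\theta_\nu .
\end{equation}
Cauchy--Schwarz gives $F(\phi)^2\le(b-a)\int_0^{2\pi}(\partial_\nu C)^2d\theta_\nu$. Averaging over $\phi$,
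\begin{equation}\label{cs1}
\langle F^2\rangle\le2\pi(b-a)\Var[\partial_\nu C].
\end{equation}
The Fourier series $F=\sum_kf_ke^{ik\cdot\phi}$ has at most $N=(2T+1)^{\xi-1}$ terms. By Cauchy--Schwarz again and Parseval's identity, at every $\phi$,
\begin{equation}\label{cs2}
F(\phi)^2\le N\sum_k|f_k|^2=N\langle F^2\rangle .
\end{equation}
Any two points of the circle are within distance $\pi$, so we can choose $a,b,\phi$ with $|F(\phi)|=\delta_T$. Then $\delta_T^2\le2\pi^2N\Var[\partial_\nu C]$, which is the lower bound.

For the upper bound, fix $\phi$ and write $C=\sum_{|k|\le T}c_ke^{ik\theta_\nu}$. The mean of $(\partial_\nu C)^2$ over $\theta_\nu$ is $\sum_kk^2|c_k|^2\le T^2\sum_{k\ne0}|c_k|^2$. The last sum is the variance of a function with values in an interval of length $\delta_T$, so it is at most $\delta_T^2/4$. \hfill$\square$

Keeping $b-a$ small also captures growing variances. In the first example take $a=0$ and $b=T^{-1/2}$. Then $\cos^Tb\le e^{-1/2}$, and Eq.~(\ref{cs1}) gives $\Var[\partial_\theta C]\ge(1-e^{-1/2})^2\sqrt T/(8\pi)$, which is the correct order.

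\emph{Universal blocks (proof of Theorem 3).} Shift $O$ by a scalar so that its extreme eigenvalues are $\pm\Delta/2$. Order an orthonormal eigenbasis by eigenvalue. Let $V$ be a Loader unitary taking the pure state $\rho_T$ to the lowest basis vector, and let $\tau$ be the permutation that reverses the basis. Since $d$ is even, $\I\otimes\tau$ has eigenvalues $\pm1$ with equal multiplicities, so $\I\otimes\tau=U\sigma_\nu U^\dagger$ for some unitary $U$.

Choose angles $(a,\phi^*)$ with $W_B=U$ and $W_A=U^\dagger(\I\otimes V)$ up to phases, and put $b=a+\pi$. Since $R_\nu(b)=-iR_\nu(a)\sigma_\nu$, up to phases we have
\begin{equation}\label{decoupled}
W(a,\phi^*)=\I\otimes V,\qquad W(b,\phi^*)=\I\otimes\tau V.
\end{equation}
Used as $W_T$ in Eq.~(\ref{cost}), these two blocks give $-\Delta/2$ and $+\Delta/2$, \emph{whatever the state $h_{T-1}$}. Hence $\delta_T=\Delta$.

With probability $(2\pi\xi)^{1-\xi}$, each coordinate of $\phi$ is within $1/(2\xi)$ of the corresponding coordinate of $\phi^*$. Each rotation is $\frac12$-Lipschitz in operator norm, so both blocks in Eq.~(\ref{decoupled}) then move by at most $1/4$. For any given $h_{T-1}$, this changes Eq.~(\ref{cost}) by at most $2\cdot\frac14\cdot\frac\Delta2=\Delta/4$. Thus $C(a,\phi)\le-\Delta/4$ and $C(b,\phi)\ge\Delta/4$ on this event. It follows that $\langle F^2\rangle\ge(2\pi\xi)^{1-\xi}\Delta^2/4$, and Eq.~(\ref{cs1}) gives Eq.~(\ref{constant}). \hfill$\square$

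\emph{The counterexample.} Take $m=1$, $O=Z$, and every input equal to $|+\rangle$, where $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. Let $W=(R_x(\theta)\otimes\I)\,Q$, where $Q$ is any unitary with
\begin{equation}
Q|{+}{+}\rangle=|{+}{+}\rangle,\quad
Q|{-}{+}\rangle=-\tfrac i2|{-}{+}\rangle+\tfrac{\sqrt3}2|{+}{-}\rangle .
\end{equation}
Put $z_t=\langle-|h_t|+\rangle$, so that $z_0=1/2$. After $Q$ acts at step $t$, this matrix element is $-\frac i2z_{t-1}$ for the Storer and $\frac{\sqrt3}2z_{t-1}$ for the Loader. The rotation multiplies the former by $e^{i\theta}$, so $z_t=\frac12e^{i(\theta-\pi/2)}z_{t-1}$. Since $Z=|+\rangle\langle-|+|-\rangle\langle+|$, the output is $C=\sqrt3\operatorname{Re}z_{T-1}$, which gives Eq.~(\ref{counter}).

\end{document}
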